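# When local selection is proper in cost-reference particle filtering: an exact criterion for rings and connectivity bounds for general networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A selection step in cost-reference particle filtering (CRPF) is called proper if it does not increase the weighted mean risk of a large population. Míguez stated that pairwise local selection on a ring is proper under four regularity conditions on the risks. We study arbitrary configurations of risks in a compact interval $[a,b]$, weighted by a fixed positive nonincreasing function $\mu$. We prove that the ring is proper for all configurations if and only if $(r-a)\mu(r)$ is nondecreasing. In that case the regularity conditions are unnecessary, the conclusion holds almost surely, and it extends to every doubly stochastic network. The earlier statement is false without a restriction on $\mu$. We then show that expander networks of bounded degree are proper whenever $1/\mu$ is bi-Lipschitz. When $1/\mu$ is smooth, strictly increasing, convex and log-concave, we determine the least degree that makes pairwise selection proper, up to universal constants. For exponential weights with dynamic range $\kappa>1$, the ring is proper exactly when $\kappa\le e$, and the least degree is of order $(\kappa-1)/\log\kappa$.

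*Keywords:* Sequential Monte Carlo; Cost-reference particle filtering; Local selection; Parallel resampling; Expander graphs

## 1. Introduction

Sequential Monte Carlo methods follow the state of a dynamical system with a population of particles that are repeatedly moved, scored and selected. Moving and scoring can be assigned to independent processors. Selection requires the processors to communicate, and much work has gone into limiting this communication [1,2].

Cost-reference particle filtering (CRPF) [3] scores particles by a cost chosen by the user, so its selection step need not preserve a posterior distribution. Míguez [4] proposed a different requirement: selection is *proper* if it does not increase the weighted mean of the predicted costs, or risks, as the population grows. Theorem 3 of [4] asserts this property for *local selection*, in which each processor on a ring chooses between its own particle and that of its predecessor. The theorem gives a limit in probability under four regularity conditions, with no rate. The later analysis in [5] concerns convergence of the state estimates. We know of no subsequent sharpening of the properness theorem.

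For conventional particle filters, the role of the network is better understood. Whiteley, Lee and Heine [6] describe limited interaction by stochastic matrices, and Heine and Whiteley [7] show that local exchange can be unstable over time. The work closest to our spectral result is that of Sen and Thiery [8], who propose Ramanujan graphs as communication networks. For mixing models, they prove stability when the mixing constant of the network is below $1/\kappa$, where $\kappa$ bounds the ratio of likelihood values. We borrow the matrix description and the use of expanders from [6,8]. Those analyses concern the Monte Carlo error of algorithms with compensating importance weights, and do not determine whether a CRPF selection step raises or lowers the mean risk.

Section 2 extends local selection to general networks and reduces properness to a deterministic inequality, with an exponential error bound. Section 3 contains the main results, which concern bounded risks and a fixed positive weighting function. Theorem 1 replaces the conditions of [4] by a necessary and sufficient one, and shows that [4, Theorem 3] is false as stated. Theorem 2 restores properness on sufficiently good expanders when the reciprocal weight is bi-Lipschitz. Theorem 3 shows that the resulting degree has the optimal order for a class of weights that includes exponentials and inverse powers of exponent at least one. Sections 4 and 5 work out these two families, and Section 6 concludes. The proofs are in the appendices.

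## 2. Selection in cost-reference particle filtering

### 2.1. Problem statement

We consider one selection step and omit the time index. There are $M$ particles with risks $R_1,\dots,R_M\in[a,b]$, where $a<b$. The *generating function* $\mu:[a,b]\to(0,\infty)$ is nonincreasing. Neither $\mu$ nor the interval depends on $M$. Write $\langle z\rangle=M^{-1}\sum_i z_i$ and

$$
w_i=\mu(R_i),\qquad Z=\langle w\rangle,\qquad \pi_i=\frac{w_i}{MZ},\qquad \bar R=\sum_i\pi_iR_i .
$$

If the selected particles have risks $R'_1,R'_2,\dots$, their mean risk is

$$
\hat R=\frac{\sum_j\mu(R'_j)R'_j}{\sum_j\mu(R'_j)} .
$$

The quantities $\bar R$ and $\hat R$ are those compared in [4, Eqs. (19)–(21)].

### 2.2. General algorithm

A *network* is an $M\times M$ doubly stochastic matrix $\alpha$ with zero diagonal. Fix an integer $k\ge1$. Each node $i$ produces $k$ offspring by repeating the following steps, independently across nodes and repetitions.

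1. **Pairing.** Draw a partner $j$ with probability $\alpha_{ij}$.
2. **Selection.** Copy particle $i$ with probability $w_i/(w_i+w_j)$, and particle $j$ otherwise.

The *ring*, $\alpha_{i,i-1}=1$ with indices modulo $M$, gives the algorithm of [4, Table 6]. The second step is Barker's rule [9], and a related pairwise rule underlies the Metropolis resampler of [2]. On any network, one offspring requires one comparison.

Let $P=(\alpha+\alpha^\top)/2$ and $P(S,T)=\sum_{i\in S,j\in T}P_{ij}$. The *degree* of the network is the largest number of nonzero entries in a row of $P$. Its *mixing constant* is

$$
\lambda=\|P-M^{-1}\mathbf 1\mathbf 1^\top\|_2 .
$$

A sequence of networks, one for each sufficiently large $M$, is *proper for $\mu$* if every choice of risks in $[a,b]$, possibly depending on $M$, satisfies

$$
\liminf_{M\to\infty}(\bar R-\hat R)\ge0\quad\text{almost surely (a.s.).}
$$

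It is *strictly improper* if some choice of risks gives $\limsup(\bar R-\hat R)\le-c$ a.s., for a constant $c>0$. This also rules out properness in probability.

### 2.3. Convergence of the selection step

Define

$$
n_i=2\sum_jP_{ij}\frac{w_i}{w_i+w_j},\qquad \tilde Z=\langle nw\rangle,\qquad \tilde R=\frac{\langle nwR\rangle}{\tilde Z},
$$

where products of vectors are taken componentwise. Also let

$$
\rho(x,y)=\frac{\mu(x)-\mu(y)}{\mu(x)+\mu(y)},\qquad
\phi_c(x,y)=\rho(x,y)\big[\mu(y)(y-c)-\mu(x)(x-c)\big].
$$

**Lemma 1.** *For every network and all risks, $Z\le\tilde Z\le2Z$ and*

$$
\tilde Z(\bar R-\tilde R)=\frac1{2M}\sum_{i,j}P_{ij}\,\phi_{\bar R}(R_i,R_j).\tag{1}
$$

*For every $\varepsilon>0$,*

$$
\Pr\{|\hat R-\tilde R|>\varepsilon\}\le2\exp\left(-\frac{2kM\varepsilon^2Z^2}{\mu(a)^2(b-a)^2}\right).\tag{2}
$$

*In particular, $\hat R-\tilde R\to0$ a.s.*

The proof is in Appendix A.

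Since $Z\ge\mu(b)$, the bound is uniform over configurations, and it applies to random risks by conditioning. Whenever $\tilde R\le\bar R$, the probability that selection raises the mean risk by more than $\varepsilon$ is therefore exponentially small in $M$.

## 3. Selection methods

### 3.1. Selection on rings

The conditions (R1)–(R4) of [4] can be described as follows. Risks and weights are finite, and the risks are distinct. Around the ring, the ratio of the numbers of ascents and descents tends to one. The average ascent and the average descent have a common positive limit, and so do the corresponding average changes in weight.

Our criterion involves only the generating function:

$$
r\longmapsto(r-a)\mu(r)\quad\text{is nondecreasing on }[a,b].\tag{3}
$$

Call a sequence of networks *splittable* if, for every $\epsilon\in(0,1)$, there are sets of nodes $S_M$ with $|S_M|/M\to\epsilon$ and $P(S_M,S_M^c)=o(M)$. Examples are rings, nearest-neighbor tori of fixed dimension, and unions of disconnected groups of maximal size $o(M)$.

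**Theorem 1.**

*(i) If (3) holds, then for every $M$, every network and all risks,*

$$
\tilde R-a\le\frac Z{\tilde Z}(\bar R-a)\le \bar R-a .
$$

*Hence every sequence of networks is proper for $\mu$.*

*(ii) If (3) fails, every splittable sequence is strictly improper. In particular, the ring is proper if and only if (3) holds.*

*(iii) If (3) fails and $\mu$ is continuous, the risks witnessing (ii) on the ring can be chosen to satisfy (R1)–(R4).*

The proof is in Appendix B.

Part (iii) contradicts [4, Theorem 3]. The argument there first compares unweighted sums. It then passes to weighted means through a choice of index sets, asserted just before its Eq. (C.19), which is not always possible.

The failure has a simple cause. A cluster of very good particles grows only at its boundary, while a mediocre particle surrounded by bad ones almost doubles. Weight can thus move from the best particles to the mediocre ones.

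### 3.2. Selection on expanders

When (3) fails, we can still change the network. Put $v=1/\mu$, and write $v[x,y]=(v(y)-v(x))/(y-x)$ for its secant slopes. For strictly decreasing $\mu$, define

$$
K=\sup\left\{\frac{v[x',y']}{v[x,y]}:\ a\le x<y\le b,\ \ a\le x'<y'\le b,\ \ x'\le y\right\}.\tag{4}
$$

This is finite whenever $v$ is bi-Lipschitz. If $K<\infty$, then $v$ has a Lipschitz constant $\Lambda\le Kv[a,b]$. We measure the dispersion of the weights by

$$
H=\frac1{4ZM^2}\sum_{i,j}\frac{(w_i-w_j)^2}{w_i+w_j}
=\frac12-\frac1{ZM^2}\sum_{i,j}\frac{w_iw_j}{w_i+w_j}.\tag{5}
$$

**Theorem 2.**

*(i) Let $\mu$ be strictly decreasing with $K<\infty$. If a network satisfies*

$$
\lambda\le\frac1{200\sqrt K},\tag{6}
$$

*then, for all risks,*

$$
\bar R-\tilde R\ge\frac{H}{1000\,\Lambda Z}.
$$

*The right-hand side is positive unless all risks are equal. Every sequence of networks satisfying (6) is proper for $\mu$.*

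*(ii) For every generating function, every network and all risks, $\tilde R-\bar R\le\lambda(b-a)/2$. Hence a sequence with $\lambda\to0$ is proper for every $\mu$.*

The proof is in Appendix C.

Part (ii) is a perturbation bound, and it leaves a positive error when $\lambda$ is fixed. Part (i) removes the error entirely, under a condition independent of $M$. This allows the degree to remain bounded.

### 3.3. Minimal connectivity

Let $d^*(\mu)$ be the least $d$ for which some sequence of networks of degree at most $d$ is proper for $\mu$.

**Theorem 3.** *Assume that $v=1/\mu$ is continuously differentiable, strictly increasing, convex and log-concave, and let*

$$
\Gamma=\frac{v(b)-v(a)}{(b-a)\,v'(a)} .
$$

*Then $1\le\Gamma\le K\le10\Gamma$ and*

$$
\Gamma/8\le d^*(\mu)\le2\cdot10^6\,\Gamma .\tag{7}
$$

*If $\Gamma\ge8$, every sequence of degree at most $1+\Gamma/4$ is strictly improper. If $\Gamma\ge16$, there is a strictly improper sequence with $\lambda\le16/\sqrt K$.*

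The proof is in Appendix D.

Thus the order of the minimal degree is determined throughout this class, and the order $K^{-1/2}$ in (6) cannot be improved. The numerical constants have not been optimized and are not intended as design values.

## 4. Application example: Exponential weights

### 4.1. Thresholds

Let $\mu(r)=e^{-\beta r}$ with $\beta>0$, and let $\kappa=\mu(a)/\mu(b)$. Condition (3) reads $\beta(b-a)\le1$, so the ring is proper exactly when $\kappa\le e$. Theorem 3 gives

$$
d^*(\mu)\asymp\frac{\kappa-1}{\log\kappa},
$$

with universal constants. Letting $\beta$ grow shows that no sequence of bounded degree is proper for all generating functions at once.

### 4.2. Two counterexamples on the ring

Take $\mu(r)=2^{-r}$ and $k=1$, and repeat the pattern of risks $(0,0,0,10,1,10)$. In each period, the expected numbers of offspring with risks $0$, $1$ and $10$ are

$$
2+\frac{2048}{1025},\qquad\frac{1024}{513},\qquad\frac2{1025}+\frac2{513}.
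$$

The mean risk rises from about $0.148$ to about $0.200$. Now perturb the $i$th risk by an amount tending to zero with $i$, so that all risks are distinct and the middle zero of each period exceeds its neighbors. The limiting means are unchanged. Each period has three ascents and three descents, and (R1)–(R4) hold.

The algorithm can also create unfavorable configurations from independent initial particles. Give the particles independent types I, II and III with probabilities $\epsilon$, $\epsilon$ and $1-2\epsilon$, and let propagation preserve the type. Let the three types have risks $(0,L,L)$ at the first step and $(0,1,L)$ at the second. We let $M\to\infty$, using the law of large numbers for finitely dependent variables, then $L\to\infty$, and finally $\epsilon\to0$.

Except at a fraction $O(\epsilon^2)$ of the nodes, particles of types I and II start far enough apart not to interact in two steps. The first selection turns a type I particle into a run of length two. It turns a type II particle into a run of length $0$, $1$ or $2$, with probabilities $1/4$, $1/2$ and $1/4$. The second selection lengthens every nonempty run by one. It therefore changes the densities of the two types, to first order, from $(2\epsilon,\epsilon)$ to $(3\epsilon,7\epsilon/4)$. In the limit, the mean risk rises from $1/5$ to $7/31$.

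## 5. Application example: Inverse power weights

Let $\mu(r)=(r-a+\delta)^{-p}$ with $p,\delta>0$, and put $u=(b-a)/\delta$. Differentiation shows that (3) holds exactly when $(p-1)u\le1$. In particular, exponents $p\le1$ are proper on all networks, however wide the interval of risks. For $p\ge1$, Theorem 3 gives

$$
d^*(\mu)\asymp\frac{(1+u)^p-1}{pu}.
$$

For $p=3$, the ring is proper exactly when $u\le1/2$, and $d^*(\mu)\asymp1+u+u^2/3$.

The tracking experiments in [4] use this exponent, but with the sample minimum in place of $a$ and with $\delta=1/M$. Our asymptotic statements are for fixed $a$ and $\delta$, and do not cover that choice.

## 6. Conclusions

For bounded risks and a fixed positive generating function, local selection on a ring is proper for all configurations exactly when (3) holds. Beyond this condition, expanders of bounded degree are proper whenever $1/\mu$ is bi-Lipschitz. For the class in Theorem 3, the necessary and sufficient degree has order $\Gamma$.

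These are worst-case results about one selection step, and they do not bound the tracking error. The best constants, and the order of $d^*(\mu)$ for general $\mu$, remain to be determined.

## Appendix A. Proof of Lemma 1

Particle $i$ can be copied by node $i$, or by a node that draws $i$ as its partner. Its expected number of offspring is therefore

$$
k\sum_j(\alpha_{ij}+\alpha_{ji})\frac{w_i}{w_i+w_j}=kn_i .
$$

We have $n_i-1=\sum_jP_{ij}\rho(R_i,R_j)$. Since $P$ is symmetric and $\rho$ is antisymmetric, every vector $z$ satisfies

$$
\langle(n-1)z\rangle=\frac1{2M}\sum_{i,j}P_{ij}\rho(R_i,R_j)(z_i-z_j).\tag{A.1}
$$

Taking $z=w$ gives $\tilde Z\ge Z$, and $n_i\le2$ gives $\tilde Z\le2Z$. Taking $z_i=w_i(R_i-\bar R)$, for which $\langle z\rangle=0$, gives (1).

Let $c=\tilde R+\varepsilon$. The event $\hat R>c$ is empty if $c>b$. Otherwise it is the event

$$
\sum_j\mu(R'_j)(R'_j-c)>0 .
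$$

The $kM$ summands are independent and lie in an interval of length $\mu(a)(b-a)$. Their sum has mean $-kM\tilde Z\varepsilon$.

Hoeffding's inequality [10] states that a sum of $N$ independent variables, each in an interval of length $\ell$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(N\ell^2))$. This gives half of the bound (2). The lower tail is treated in the same way. Almost sure convergence follows from $Z\ge\mu(b)$ and the Borel–Cantelli lemma. □

## Appendix B. Proof of Theorem 1

**(i)** Apply (A.1) to $z_i=(R_i-a)w_i$. By (3) and the monotonicity of $\mu$, every summand is nonpositive. Hence

$$
\tilde Z(\tilde R-a)=\langle nz\rangle\le\langle z\rangle=Z(\bar R-a).
$$

Lemma 1 completes the proof.

**(ii)** Choose $x<y$ with $(x-a)\mu(x)>(y-a)\mu(y)$. Then $\mu(x)>\mu(y)$ and $\phi_a(x,y)<0$. There are therefore $\tau,\delta>0$ such that $\phi_c(x,y)\le-\tau$ for all $c\in[a,a+\delta]$.

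Take the sets $S=S_M$ of limiting density $\epsilon$ given by splittability. Because $P$ has zero diagonal, a uniformly random partition $S=X\cup Y$ gives $P(X,Y)$ the expectation $P(S,S)/4$. Fix a partition with

$$
P(X,Y)\ge P(S,S)/4=\epsilon M/4+o(M).
$$

Assign risk $x$ to $X$, risk $y$ to $Y$, and risk $a$ to all other nodes. Then

$$
0\le\bar R-a\le\frac{\mu(a)}{\mu(b)}(b-a)\frac{|S|}M,
$$

which is at most $\delta$ for small $\epsilon$ and large $M$. The function $\phi_c$ is symmetric, uniformly bounded, and zero on the diagonal. Thus (1) yields

$$
\tilde Z(\bar R-\tilde R)=\frac{P(X,Y)}M\phi_{\bar R}(x,y)+o(1)\le-\frac{\epsilon\tau}4+o(1).
$$

By Lemma 1, the sequence is strictly improper.

**(iii)** On the ring, let $S$ be an arc and alternate $x$ and $y$ along it. This is an admissible partition in (ii). Perturb each risk by at most $1/M$ within $[a,b]$, so that all risks are distinct and they rise and fall alternately outside $S$. By uniform continuity of $\mu$, both $\bar R$ and $\tilde R$ change by $o(1)$.

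There are $M/2+O(1)$ ascents and $M/2+O(1)$ descents. Both average sizes tend to $\epsilon(y-x)>0$, and both average changes in weight tend to $\epsilon(\mu(x)-\mu(y))>0$. Hence (R1)–(R4) hold. □

## Appendix C. Proof of Theorem 2

We compare the network with uniform sampling of partners. For part (i), we split the risks at a level determined by a weighted median and bound the error in each part by a multiple of $\lambda^2H$. We then show that the remaining gain dominates these errors.

We repeatedly use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance.

### C.1. A covariance representation

Write $v_i=1/w_i$. For $t>0$, let

$$
f_t(j)=\frac t{t+v_j},\qquad q(t)=\langle f_t\rangle,\qquad q_i(t)=(Pf_t)_i .
$$

The functions $q(t)$ and $q_i(t)$ increase continuously from $0$ to $1$. Set

$$
Q_i=q_i(v_i),\qquad \bar Q_i=q(v_i),\qquad \xi_i=Q_i-\bar Q_i .
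$$

Thus $Q_i$ is the probability that particle $i$ loses against a partner drawn from row $i$ of $P$, and $\bar Q_i$ is the same probability for a uniform partner.

For a vector $z$, define the linear functional

$$
D(z)=Z\operatorname{Cov}_\pi(z,Q)=\sum_l\pi_l\,\frac1M\sum_iw_i(z_i-z_l)_+(Q_i-Q_l).\tag{C.1}
$$

Define $D_0(z)$ in the same way, with $\bar Q$ in place of $Q$. Since $n_i=2(1-Q_i)$,

$$
\tilde Z(\bar R-\tilde R)=2D(R).\tag{C.2}
$$

This is an instance of Price's covariance identity for selection [11]. Since $\langle\bar Q\rangle=1/2$, Eq. (5) also gives

$$
D_0\big((v_i)_i\big)=\langle\bar Q\rangle-\mathbb E_\pi\bar Q=H.\tag{C.3}
$$

### C.2. Two spectral estimates

**Lemma 2.** *For all $t>0$ and $0<\eta<1$,*

$$
\mathbb E_\pi\xi^2\le\frac{\lambda^2H}2,\tag{C.4}
$$

$$
\frac1M\sum_{i:\,v_i\ge t}\big((1-\eta)q(t)-Q_i\big)_+\le\frac{\lambda^2H}{2\eta}.\tag{C.5}
$$

*Proof.* In $L^2(0,\infty)$, let $\Phi_j(s)=e^{-sv_j}$, so that $(\Phi_i,\Phi_j)=1/(v_i+v_j)$. Put $\Psi_i=\sum_j(P_{ij}-1/M)\Phi_j$. Then $\xi_i=v_i(\Phi_i,\Psi_i)$, and the Cauchy–Schwarz inequality gives $w_i\xi_i^2\le\|\Psi_i\|^2/2$. Applying the definition of $\lambda$ for each $s$ and integrating, we obtain

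$$
\frac1M\sum_i\|\Psi_i\|^2\le\lambda^2\left(\frac Z2-\frac1{M^2}\sum_{i,j}\frac1{v_i+v_j}\right)=\lambda^2ZH .
$$

This proves (C.4).

Next, write $f=f_t=tw/(1+tw)$. Both $f$ and $w/f=w+1/t$ increase with $w$. Association under the probability weights proportional to $f$ gives $\langle f^2\rangle/\langle f\rangle\le\langle fw\rangle/Z$. Subtracting $\langle f\rangle=q(t)$ gives

$$
\frac{\langle f^2\rangle-\langle f\rangle^2}{q(t)}
\le\frac1{2ZM^2}\sum_{i,j}\frac{t(w_i-w_j)^2}{(1+tw_i)(1+tw_j)}\le2H,
$$

because $(1+tw_i)(1+tw_j)\ge t(w_i+w_j)$. Consequently,

$$
\frac1M\sum_i\big(q_i(t)-q(t)\big)^2\le2\lambda^2Hq(t).
$$

If $v_i\ge t$, then $Q_i\ge q_i(t)$. Now (C.5) follows from $(z-s)_+\le z^2/(4s)$, with $z=q(t)-q_i(t)$ and $s=\eta q(t)$. □

This already proves part (ii) of the theorem. Association gives $D_0(R)\ge0$. By (C.4) and $H\le1/2$,

$$
|\operatorname{Cov}_\pi(R,\xi)|\le\frac{b-a}2\cdot\frac\lambda2 .
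$$

The claim follows from (C.2), $\tilde Z\ge Z$ and Lemma 1.

### C.3. Splitting the risks

From now on, assume the hypotheses of part (i). The function $v$ is continuous and strictly increasing. Let $\psi$ be its inverse, so that $R_i=\psi(v_i)$. Choose $m$ among the $v_i$ such that

$$
\pi\{i:v_i\le m\}\ge\tfrac12,\qquad\pi\{i:v_i\ge m\}\ge\tfrac12 .
$$

Let $\gamma$ be the infimum of the secant slopes $\psi[s,t]$ over $s<t$ in $[v(a),v(b)]$ with $s\le m$. Then $\gamma\ge1/\Lambda$. By (4), for $s<t$ in this interval,

$$
\psi[s,t]\ge\gamma\ \text{ if }s\le m,\qquad \psi[s,t]\le K\gamma\ \text{ if }t\ge m.\tag{C.6}
$$

Write $R=A+B$ and define an error scale $\mathcal E$ by

$$
A_i=\psi(\min\{v_i,2m\}),\qquad B_i=R_i-A_i,\qquad\mathcal E=K\gamma\lambda^2H .
$$

We need two properties of $q$. For $0<t\le2m$,

$$
|q(t)-q(m)|=|t-m|\,Z\sum_i\pi_i\frac{v_i^2}{(t+v_i)(m+v_i)}\ge\frac{Z|t-m|}{12},\tag{C.7}
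$$

since the fraction in the sum is at least $1/6$ when $v_i\ge m$. Also, with $z_i=v_i/m$,

$$
q(2m)-\frac54q(m)=mZ\sum_i\pi_i\frac{z_i(3z_i-2)}{4(1+z_i)(2+z_i)}\ge0.\tag{C.8}
$$

Indeed, the fraction in this sum is at least $1/24$ when $z_i\ge1$, and is always at least $-1/24$.

### C.4. The lower part

Let $X_i=A_i-\psi(m)$ and $Y_i=\bar Q_i-q(m)$. Both are nondecreasing functions of $v_i$ that vanish at $m$. Applying (C.6) and (C.7) between $m$ and $\min\{v_i,2m\}$ gives

$$
ZX_i^2\le12K\gamma X_iY_i .
$$

Each of the sets $\{v_i>m\}$ and $\{v_i<m\}$ has $\pi$-mass at most $1/2$. Conditional association on these sets yields

$$
\mathbb E_\pi X\,\mathbb E_\pi Y\le\mathbb E_\pi X_+\,\mathbb E_\pi Y_++\mathbb E_\pi X_-\,\mathbb E_\pi Y_-\le\tfrac12\mathbb E_\pi XY .
$$

Thus $Z\,\mathbb E_\pi XY\le2D_0(A)$, and so $Z^2\mathbb E_\pi X^2\le24K\gamma D_0(A)$. By Cauchy–Schwarz and (C.4),

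$$
|D(A)-D_0(A)|=Z|\operatorname{Cov}_\pi(X,\xi)|\le\sqrt{12\,\mathcal E D_0(A)}\le\tfrac12D_0(A)+6\mathcal E .
$$

We conclude that

$$
D(A)\ge\tfrac12D_0(A)-6\mathcal E.\tag{C.9}
$$

### C.5. The upper part

Set

$$
g_i=w_iB_i,\qquad c_{li}=w_i(B_i-B_l)_+,\qquad s_l=\max\{v_l,2m\}.
$$

We have $c_{li}\le g_i$, with equality if $v_l\le m$. By (C.6),

$$
0\le c_{li}\le K\gamma\,(1-s_l/v_i)_+ .\tag{C.10}
$$

In particular, $g_i\le K\gamma$.

Let $\theta_l=5/6$ if $v_l\le m$, and $\theta_l=25/24$ otherwise. For every $i$,

$$
\sum_l\pi_lc_{li}(1-\theta_l)\ge g_i\left(\frac1{12}-\frac1{48}\right)=\frac{g_i}{16}.
$$

Writing $Q_i-Q_l=(1-\theta_l)Q_i-(Q_l-\theta_lQ_i)$ in (C.1), we get

$$
D(B)\ge\frac{\langle gQ\rangle}{16}-K\gamma\sum_l\pi_lI_l,\qquad
I_l=\frac1M\sum_{i:\,v_i>s_l}\left(1-\frac{s_l}{v_i}\right)(Q_l-\theta_lQ_i)_+ .\tag{C.11}
$$

Fix $l$ and let $\eta=1/25$. The number $\theta_l(1-\eta)$ equals $4/5$ if $v_l\le m$, and $1$ otherwise. By (C.8) in the first case and monotonicity in the second,

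$$
Q_l\le q(v_l)+|\xi_l|\le\theta_l(1-\eta)q(s_l)+|\xi_l|.\tag{C.12}
$$

Define $t_l\in[s_l,\infty]$ by

$$
q(t_l)=\min\{1,\ q(s_l)+\tfrac54|\xi_l|\},
$$

with the conventions $q(\infty)=1$ and $f_\infty=1$. We split the sum defining $I_l$ at $t_l$.

*Terms with $v_i\ge t_l$.* These occur only if $t_l<\infty$. In that case, (C.12) and $\theta_l(1-\eta)\ge4/5$ give $Q_l\le\theta_l(1-\eta)q(t_l)$. By (C.5) at $t_l$, these terms contribute at most $\theta_l\lambda^2H/(2\eta)$.

*Terms with $s_l<v_i<t_l$.* By (C.12),

$$
(Q_l-\theta_lQ_i)_+\le|\xi_l|+\theta_l\big((1-\eta)q(s_l)-Q_i\big)_+ .
$$

By (C.5) at $s_l$, the second summand contributes at most $\theta_l\lambda^2H/(2\eta)$. For the first summand, observe that these indices satisfy

$$
f_{t_l}(i)-f_{s_l}(i)\ge\frac12-\frac{s_l}{s_l+v_i}\ge\frac14\left(1-\frac{s_l}{v_i}\right).
$$

Since $f_{t_l}\ge f_{s_l}$ at every index, its contribution is at most $4|\xi_l|\,(q(t_l)-q(s_l))\le5\xi_l^2$.

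Altogether, $I_l\le\frac{625}{24}\lambda^2H+5\xi_l^2$. Substituting in (C.11) and using (C.4) gives

$$
D(B)\ge\frac{\langle gQ\rangle}{16}-29\mathcal E.\tag{C.13}
$$

### C.6. The remaining gain

Let $m'$ be an unweighted median of the $v_i$, and put $G=M^{-1}\sum_{i:\,v_i\ge m'}g_i$. At least half of the $v_i$ are at most $m'$, so $q(m')\ge1/4$. Using $g_i\le K\gamma$ and (C.5) with $t=m'$ and $\eta=1/2$, we obtain

$$
\langle gQ\rangle\ge\frac G8-\frac{K\gamma}M\sum_{i:\,v_i\ge m'}\left(\frac18-Q_i\right)_+\ge\frac G8-\mathcal E .
$$

Together with (C.9) and (C.13), this yields

$$
D(R)\ge\frac{D_0(A)+G}{128}-36\mathcal E.\tag{C.14}
$$

By (C.3),

$$
H=\sum_l\pi_l\frac1M\sum_ih(v_l,v_i),\qquad h(s,t)=(1-s/t)_+\big(q(t)-q(s)\big)_+ .
$$

The function $h$ is nonnegative, nonincreasing in $s$ and nondecreasing in $t$. Restricting the sum to $v_l\le m$ therefore retains at least half of it. Restricting it further to $v_i\ge m'$ retains at least half of the remainder.

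For each retained pair with $v_l<v_i$, we have $B_l=0$, and (C.6) gives

$$
\gamma h(v_l,v_i)\le w_i(R_i-R_l)(\bar Q_i-\bar Q_l)\le w_i(A_i-A_l)(\bar Q_i-\bar Q_l)+g_i .
$$

All terms in the double sum for $D_0(A)$ are nonnegative. Summing over the retained pairs thus gives $\gamma H/4\le D_0(A)+G$. By (C.14) and (6),

$$
D(R)\ge\gamma H\left(\frac1{512}-36K\lambda^2\right)\ge\gamma H\left(\frac1{512}-\frac{36}{40000}\right)\ge\frac{\gamma H}{1000}.
$$

The stated inequality follows from (C.2), $\tilde Z\le2Z$ and $\gamma\ge1/\Lambda$. Properness follows from Lemma 1. □

## Appendix D. Proof of Theorem 3

Increasing affine changes of the risk, and multiplication of $\mu$ by a positive constant, preserve $K$, $\Gamma$ and properness. Log-concavity and strict monotonicity give $v'(a)>0$, and convexity gives $\Gamma\ge1$.

### D.1. Comparison of $K$ and $\Gamma$

Taking $[x',y']=[a,b]$, $x=a$ and $y\downarrow a$ in (4) gives $K\ge\Gamma$.

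For the upper bound, normalize $[a,b]=[0,4]$. Secant slopes of a convex function are nondecreasing in both endpoints. With the convention $v[4,4]=v'(4)$, it follows that

$$
K\le\sup_{0<y\le4}\frac{v[y,4]}{v[0,y]} .
$$

If $y\le2$, then $v[y,4]\le2v[0,4]$ and $v[0,y]\ge v'(0)$, so the ratio is at most $2\Gamma$. If $y>2$, it is at most $v'(4)/v[0,2]$.

Put $\ell=v'(2)/v(2)>0$. Log-concavity gives $v'(4)\le\ell v(4)$ and $v(0)\le e^{-2\ell}v(2)\le e^{-2\ell}v(4)$. Hence

$$
v'(4)\le\frac{4\ell}{1-e^{-2\ell}}\,v[0,4]\le(2+4\ell)\,v[0,4].
$$

Log-concavity also gives $v(2)\ge e^\ell v(1)$, so $v[0,2]\ge\ell v(1)/2$. By convexity, both $v(1)$ and $v[0,2]$ are at least $v'(0)$. Therefore $v[0,2]\ge\max\{1,\ell/2\}v'(0)$, and

$$
\frac{v'(4)}{v[0,2]}\le\frac{2+4\ell}{\max\{1,\ell/2\}}\,\Gamma\le10\Gamma .
$$

### D.2. Sufficient degree

We use Friedman's theorem [12], in the form given in [13, Theorem 1]. Fix $d\ge3$ and $\varepsilon>0$, and let $M\to\infty$ with $Md$ even. With probability tending to one, all adjacency eigenvalues of a uniform simple $d$-regular graph on $M$ vertices, apart from the largest, have modulus at most $2\sqrt{d-1}+\varepsilon$.

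Divide the adjacency matrix by $d$. For each even $d\ge4$ and all large $M$, this gives a network of degree $d$ with

$$
\lambda\le2/\sqrt d.\tag{D.1}
$$

Let $d$ be the least even integer not below $1.6\cdot10^6\,\Gamma$. Then $K\lambda^2\le40\Gamma/d\le1/40000$. Theorem 2 now gives the upper bound in (7).

### D.3. Necessary degree

Every network has degree at least one, so we may assume $\Gamma\ge8$. Normalize $[a,b]=[0,L]$ and $v(0)=v'(0)=1$. Then $v(r)\le e^r$ and $v(L)=1+\Gamma L$. These relations force $L>3$ and $v(L)>25$.

Put $x=4/\Gamma\le1/2$, so that $v(x)<1.65$. We have

$$
\rho(0,x)\le\tanh(x/2)\le\frac2\Gamma,\qquad\rho(x,L)>0.87,\qquad\frac{Lv(x)}{xv(L)}<0.42 .
$$

Since $0.87\times0.58>1/2$, every $d$ with $1\le d\le1+\Gamma/4$ satisfies

$$
\phi_0(x,L)+(d-1)\phi_0(0,x)
=x\mu(x)\left[(d-1)\rho(0,x)-\rho(x,L)\left(1-\frac{Lv(x)}{xv(L)}\right)\right]<0 .
$$

By continuity in $c$, there are $\tau>0$ and $\delta\in(0,x)$ such that

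$$
\phi_c(x,L)+(d-1)\phi_c(0,x)\le-\tau,\qquad\phi_c(0,x)\ge0\qquad(0\le c\le\delta).\tag{D.2}
$$

Consider any network of degree at most $d$, and fix $0<\epsilon<1/(d+1)$. A greedy choice gives a set $Y$ of $\lfloor\epsilon M\rfloor$ pairwise nonadjacent nodes. Let $X$ be the set of their neighbors, and let $W$ contain the remaining nodes. Assign risks $L$, $x$ and $0$ to $Y$, $X$ and $W$, respectively.

Since $P$ is symmetric and stochastic with zero diagonal,

$$
|X|\le d|Y|,\qquad P(X,Y)=|Y|,\qquad P(Y,W)=0,\qquad P(X,W)\le(d-1)|Y| .
$$

Moreover, $0\le\bar R\le(d+1)\epsilon Lv(L)\le\delta$ if $\epsilon$ is small enough, independently of $M$. By (1) and (D.2),

$$
\tilde Z(\bar R-\tilde R)\le-\tau\,\frac{\lfloor\epsilon M\rfloor}M .
$$

By Lemma 1, every sequence of such networks is strictly improper. This also proves the lower bound in (7).

Finally, let $\Gamma\ge16$ and choose an even integer $d\in[\Gamma/4-1,\Gamma/4+1]$. Then $d\ge4$ and $d\ge3\Gamma/16$. The networks in (D.1) are strictly improper by the preceding argument, and they satisfy $\lambda\le5/\sqrt\Gamma\le16/\sqrt K$. □
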